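# Nearly Tight Battery Bounds for Online Charging with Beamforming under Unknown Consumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless charger with $d$ antennas sends one beam per slot to sensors whose consumption is revealed online. Suppose that ideal time-sharing among beams could cover the consumption of every slot with a fraction $1-\varepsilon$ of the available power. We ask how large the batteries must be so that no sensor starves, in the worst case over all finite sets of sensors. We assume linear harvesting, known static channels, arbitrary beams of at most unit power, and consumption fixed in advance.

Let $0\le\varepsilon\le1/2$ and $m=\min\{\ln d,\varepsilon^{-1/2}\}$. For polynomial horizons of at least $d^3$ slots, the optimal capacity for randomized policies lies between $\Omega(m/\ln^4(2m)+\ln\ln d)$ and $O(m+\ln\ln d)$ slots of peak received energy. At full load it is therefore $(\ln d)^{1-o(1)}$, and a deterministic greedy rule is nearly optimal. For a fixed family of orthogonal beams, in contrast, randomization is known to reduce the capacity from $\Theta(\ln d)$ to $O(\ln\ln d)$.

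## I. Introduction

Wireless power transfer can keep IoT sensors running without battery replacement, and beamforming concentrates the radiated energy where it is needed [2]. Charging plans are easiest to compute when the charger may divide its time continuously among beams. A real charger sends one beam at a time, and the sensors' batteries must absorb the difference.

Fu et al. [1] study slotted charging with finite batteries and unknown consumption, aiming to avoid starvation and overflow. They state a constant-factor utility guarantee and compare their schemes experimentally with an ideal charger that has continuous time and unlimited batteries. This leaves a basic question: *how much storage does a slotted charger need to sustain every sensor that the ideal charger sustains?*

When the beams form a fixed orthogonal family of size $d$, this is the chairman assignment problem, or cup game. One slot of storage suffices if the future is known [3]. Deterministic online policies need $\Theta(\ln d)$ [4], [5]. Against consumption fixed in advance, randomized policies need only $O(\ln\ln d)$ over polynomial horizons, even at full load [6], [7]. Matrix versions of rounding are studied in discrepancy theory, both offline [8], [9] and online [10].

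These results do not settle the question, for three reasons. **1)** Cup games have a fixed basis, whereas the covariances requested from an array need not commute. **2)** The Kadison–Singer bounds of [8], [9] use the whole input in advance and grow with its total mass. **3)** Signing problems prescribe the available matrices, so their lower bounds do not apply to a charger that may form any beam.

In this work we determine the required storage up to lower-order factors. There are three challenges.

1. **[When to charge]** Heavily requested directions must be served at once, while weak requests must be collected into large batches.
2. **[How to charge]** A single beam creates cross terms between directions. Later beams can cancel them only by tilting, which may send energy where it is not needed.
3. **[How to defeat random choices]** A lower bound must force this waste without seeing the policy's random bits.

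The contributions, under the assumptions in the abstract, are as follows.

- At full load, every randomized policy needs capacity $\Omega(\ln d/(\ln\ln d)^4)$, even if each request mixes only two beams. A greedy rule achieves $1+\ln d$. **The exponential gain from randomization in cup games is thus lost under beamforming.**
- At load $1-\varepsilon$, a scheme called **Kalman-Steered Beamforming (KSB)** needs capacity $O(\varepsilon^{-1/2}+\ln\ln d)$ over polynomial horizons, with high probability.
- The dependence on $\varepsilon$ is optimal up to a factor $O(\ln^4(1/\varepsilon))$ whenever $\varepsilon^{-1/2}\le\ln d$.

The upper bounds hold for any number of sensors. The lower bounds use exponentially many sensors, and they apply in particular to chargers restricted to a codebook.

## II. Preliminaries, Models and Problem Formulation

### A. Preliminaries

**[Notation]:** The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $\langle A,B\rangle=\operatorname{tr}AB$, $H_n=\sum_{j\le n}1/j$ and $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. For a subspace $V$ with projection $P_V$, put $\tau_V(A)=\operatorname{tr}(P_VA)/\dim V$. The letters $c,C$ denote positive absolute constants.

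**[Gaussian matrices]:** For a centered Gaussian $n_1\times n_2$ matrix $Z$, let
$$\sigma(Z)^2=\max\{\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|\},\qquad v(Z)^2=\sup_{\|A\|_F\le1}\mathbb E|\operatorname{tr}A^*Z|^2 .$$
We use the norm inequality of Bandeira, Boedihardjo and van Handel [11] in its moment form:
$$\|Z\|_{L^p}\le C\big(\sigma(Z)+p^{3/2}v(Z)\big),\qquad p\ge\max\{2,\ln(n_1+n_2)\}. \tag{1}$$
For a standard complex Gaussian vector $z$ and a Hermitian $A$, the Hanson–Wright inequality [12] gives
$$\|z^*Az-\operatorname{tr}A\|_{L^p}\le Cp\|A\|_F. \tag{2}$$
By Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$.

**[Random subspaces]:** The following fact is standard.

**Lemma 1.** *Let $H$ be Hermitian on an $n$-dimensional space $V$. Let $P'$ project onto a uniformly random subspace of dimension $n'=n/k$. With probability at least $1-2e^{-n'}$,*
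$$\|P'HP'-\tau_V(H)P'\|\le C\|H\|/\sqrt k .$$

*Proof.* For a uniform unit vector $y\in V$, concentration on the sphere [12] gives $|y^*Hy-\tau_V(H)|\le t\|H\|$, except with probability $2e^{-cnt^2}$. Apply this with $t=C/\sqrt k$ to the image, under a random isometry, of a $1/4$-net of the unit sphere of $\mathbb C^{n'}$. The net has at most $9^{2n'}$ points, and the operator norm is at most twice the maximum over the net. ∎

### B. System Model

**[Charger]:** In slot $t\le T$ the charger sends a beam $w_t\in\mathbb C^d$ with $\|w_t\|\le1$. It stays at one location; mobility is treated in Section IV-D.

**[Sensors]:** Sensor $i$ has a known channel $h_i\in\mathbb C^d$. In slot $t$ it harvests $|h_i^*w_t|^2$ and consumes $c_i(t)$. Its battery holds $Q$ slots of peak received energy and starts full:
$$q_i^0=Q\|h_i\|^2,\qquad q_i^t=\min\{Q\|h_i\|^2,\ q_i^{t-1}+|h_i^*w_t|^2-c_i(t)\}.$$
The sensor *starves* if $q_i^t<0$ for some $t$.

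**[Load]:** Time-sharing within a slot produces a transmit covariance matrix. The system has *load $1-\varepsilon$* if every slot admits a matrix $\rho_t$ with
$$\rho_t\succeq0,\qquad \operatorname{tr}\rho_t\le1-\varepsilon,\qquad h_i^*\rho_th_i\ge c_i(t)\quad\text{for all }i .$$
The charger can find such a matrix by semidefinite programming. We call $\rho_t$ the *request* of slot $t$.

**[Charging Policy]:** A policy chooses $w_t$ from $\rho_1,\dots,\rho_t$ and its own random bits. The requests do not depend on those bits.

### C. Problem Formulation

**Definition 1 [Deficit].** Put $D_t=\sum_{s\le t}(\rho_s-w_sw_s^*)$. The *deficit* is
$$\Lambda=\max_{0\le s\le t\le T}\lambda_{\max}(D_t-D_s).$$

Clearly $0\le\Lambda\le T$ and $\Lambda\le2\max_t\|D_t\|$.

**Lemma 2.** *If $\Lambda\le Q$, no sensor starves. Conversely, there is a fixed set of at most $(5T)^{2d}$ sensors, with consumption $c_i(t)=h_i^*\rho_th_i$, of which one starves whenever $\Lambda>Q+1$.*

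*Proof.* Unrolling the battery recursion gives
$$Q\|h_i\|^2-q_i^t=\max_{s\le t}\sum_{s<u\le t}\big(c_i(u)-|h_i^*w_u|^2\big)\le\Lambda\|h_i\|^2 .$$
For the converse, let the channels form a $1/(2T)$-net of the unit sphere and use $\|D_t-D_s\|\le T$. ∎

Battery sizing is therefore the problem of minimizing $\Lambda$. **The following theorem is the main result.**

**Theorem 1.** *Let $d$ be sufficiently large, $0\le\varepsilon\le1/2$, and $m=\min\{\ln d,\varepsilon^{-1/2}\}$, with $m=\ln d$ when $\varepsilon=0$.*

*(a) For every $T$ and $0<\delta\le1/2$ there is a policy that, on every fixed request sequence, satisfies*
$$\max_{t\le T}\|D_t\|\le C\big(m+\ln\ln(dT/\delta)\big)$$
*with probability at least $1-\delta$.*

*(b) For $T\ge d^3$ there is a distribution on request sequences under which every policy satisfies*
$$\Lambda\ge c\left(\frac{m}{\ln^4(2m)}+\ln\ln d\right)$$
*with probability at least $1-1/d$.*

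The bound in (a) is two-sided, so it also limits the energy delivered in excess of the requests.

## III. Time Discretization

We first divide time into epochs, each of which leaves behind a batch of weak requests.

The *greedy rule* keeps a backlog $R_t\succeq0$, with $R_0=0$. If $R_{t-1}+\rho_t$ has an eigenvalue at least $1$, the rule sends a unit top eigenvector $w_t$ and sets $R_t=R_{t-1}+\rho_t-w_tw_t^*$. Otherwise the slot is *free*, and $R_t=R_{t-1}+\rho_t$. The next lemma is the classical cup-game argument [4], [5], applied to eigenvalues.

**Lemma 3.** *Let $n$ be a positive integer. As long as $\operatorname{tr}R_t\le n$, we have $\|R_t\|\le H_n$.*

*Proof.* Let $s_j$ denote the sum of the $j$ largest eigenvalues, padding the spectrum with zeros. Put $f_j=1+H_n-H_j$. We show by induction on $t$ that $s_j(R_t)\le jf_j$ for all $j\le n$.

This holds by assumption for $j=n$. It holds for every $j$ after a free slot, since then $\|R_t\|<1$. In the remaining case, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $R_{t-1}+\rho_t$. Then $s_j(R_t)$ is the larger of
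$$\mu_1+\dots+\mu_j-1\le s_j(R_{t-1})$$
and
$$\mu_2+\dots+\mu_{j+1}\le\tfrac j{j+1}\big(s_{j+1}(R_{t-1})+1\big).$$
Both are at most $jf_j$. ∎

The trace cannot increase in a non-free slot, and it is below $d$ after a free slot. Hence the greedy rule alone, idling in free slots, gives
$$\|D_t\|=\|R_t\|\le H_d . \tag{3}$$

To do better, fix an integer $n$ and end each *epoch* at its $n$-th free slot. At the end of epoch $b$, remove the backlog, call it the *batch* $M_b$, and restart from zero. Within an epoch the trace is at most $(1-\varepsilon)n$, so
$$\|R_t\|\le H_n,\qquad 0\preceq M_b\preceq I,\qquad \operatorname{tr}M_b\le(1-\varepsilon)n. \tag{4}$$
The epochs and batches depend only on the requests. We will serve batch $b$ in the $n$ free slots of epoch $b+1$.

## IV. Randomized Scheme for Online Charging

Let $\varepsilon>0$. With $C_1$ a sufficiently large constant, set
$$\lambda=C_1/\varepsilon,\qquad p=\lceil\ln(8dT/\delta)\rceil,\qquad n=\lceil\lambda p^3\rceil .$$
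The scheme samples Gaussian beams, as in semidefinite rounding [13], and corrects them with the covariance recursion of the Kalman filter [14].

> **Algorithm KSB.** Run the greedy rule in epochs, and set $X_0=\lambda I$. When batch $M_b$ is formed:
>
> 1. Draw independent $g_{b,1},\dots,g_{b,n}\sim\mathcal{CN}(0,M_b/n)$, and put $B_b=\sum_jg_{b,j}g_{b,j}^*$.
> 2. Set $X_b=\big((X_{b-1}+M_b)^{-1}+\lambda^{-2}B_b\big)^{-1}$ and $W_b=X_{b-1}+M_b-X_b$.
> 3. If $\operatorname{tr}W_b>n$, declare failure. Otherwise transmit $W_b$ in the next $n$ free slots.

The matrix $W_b$ is positive semidefinite of rank at most $n$. Write it as $\sum_{j\le n}u_ju_j^*$ with orthogonal $u_j$. The beams $n^{-1/2}\sum_je^{2\pi \mathrm ijl/n}u_j$, $l=1,\dots,n$, have squared norm $\operatorname{tr}W_b/n$, and their outer products sum to $W_b$. So Step 3 respects the power limit.

### A. Property Analysis of the Recursion

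Let $\bar X_b$ be the result of Step 2 when every $B_s$ is replaced by its mean $M_s$.

**Lemma 4.** *We have $(\lambda-1)I\preceq\bar X_b\preceq\lambda I$. For each $b$ there are deterministic $d\times(b+1)d$ matrices $J_0,\dots,J_b$ with*
$$\|J_s\|\le1,\qquad \sum_{s=1}^bJ_s^*M_sJ_s\preceq\lambda I,\qquad \bar X_b=\lambda J_bJ_b^*,$$
*such that*
$$X_b=\lambda J_b(I+\Xi_b)^{-1}J_b^*,\qquad \Xi_b=\frac1\lambda\sum_{s=1}^bJ_s^*(B_s-M_s)J_s. \tag{5}$$

*Proof.* The update in Step 2 is monotone in $X_{b-1}$. For $0\le x\le1$,
$$\frac1{\lambda+x}+\frac x{\lambda^2}\ge\frac1\lambda,\qquad \frac1{\lambda-1+x}+\frac x{\lambda^2}\le\frac1{\lambda-1}.$$
The bounds on $\bar X_b$ follow by induction from (4).

For $x=(x_0,\dots,x_b)\in(\mathbb C^d)^{b+1}$, define
$$L_sx=\sqrt\lambda\,x_0+\sum_{j=1}^sM_j^{1/2}x_j,\qquad A_s=I+\lambda^{-2}\sum_{j=1}^sL_j^*B_jL_j .$$
We claim that $X_s=L_sA_s^{-1}L_s^*$. This holds for $s=0$. Since $A_{s-1}$ is the identity on the coordinate $x_s$, induction gives $L_sA_{s-1}^{-1}L_s^*=X_{s-1}+M_s$. The Woodbury identity then gives exactly Step 2.

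Likewise $\bar X_s=L_s\bar A_s^{-1}L_s^*$, where $\bar A_s=\mathbb EA_s$. Put $J_s=\lambda^{-1/2}L_s\bar A_b^{-1/2}$. Since $\bar A_b\succeq\bar A_s$, we have $\lambda J_sJ_s^*\preceq\bar X_s\preceq\lambda I$. The other claims follow from
$$\sum_sJ_s^*M_sJ_s=\lambda(I-\bar A_b^{-1}),\qquad A_b=\bar A_b^{1/2}(I+\Xi_b)\bar A_b^{1/2}.\qquad∎$$

### B. Mapping to a Gaussian Matrix

**Lemma 5.** *For each batch $b$, we have $\|\Xi_b\|\le C_0/\sqrt\lambda$ with probability at least $1-e^{-p}$. The constant $C_0$ does not depend on $C_1$.*

*Proof.* Let $G$ have the independent columns $J_s^*g_{s,j}$, so that $\lambda\Xi_b=GG^*-\mathbb EGG^*$. By (4) and Lemma 4, each column covariance has trace at most $1$ and norm at most $1/n$. The covariances sum to at most $\lambda I$.

Apply (1) to $G$ and to each of its at most $T\le e^p$ columns. Writing $\kappa(G)$ for the largest column norm, we get
$$\|G\|_{L^p}\le C\sqrt\lambda,\qquad \|\kappa(G)\|_{L^p}\le C .$$

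Let $G'$ be an independent copy of $G$. The matrices $(G\pm G')/\sqrt2$ are also independent copies, so Jensen's inequality gives
$$\|GG^*-\mathbb EGG^*\|_{L^p}\le\|GG'^*+G'G^*\|_{L^p}\le2\|GG'^*\|_{L^p}.$$
Given $G'$, the matrix $Z=GG'^*$ is Gaussian, with
$$\sigma(Z)\le\sqrt\lambda\,\kappa(G')+\|G'\|,\qquad v(Z)\le\|G'\|/\sqrt n .$$
Applying (1) conditionally, and using $n\ge p^3$, gives $\|\lambda\Xi_b\|_{L^p}\le C\sqrt\lambda$. ∎

### C. Analysis of KSB

**Theorem 2.** *For $0<\varepsilon\le1/2$ and every fixed request sequence, with probability at least $1-\delta$, KSB does not fail and*
$$\max_{t\le T}\|D_t\|\le C\big(\varepsilon^{-1/2}+\ln p\big).$$

*Proof.* All constants $C$ below are independent of $C_1$. Suppose the bound of Lemma 5 holds, with $C_1$ large enough that $\|\Xi_b\|\le1/2$. Insert $(I+\Xi)^{-1}=I-\Xi+\Xi^2(I+\Xi)^{-1}$ into (5) to obtain
$$\|X_b-\lambda I+\lambda J_b\Xi_bJ_b^*\|\le C,\qquad \|X_b-\lambda I\|\le C\sqrt\lambda. \tag{6}$$

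We next check the power constraint. Put $B=B_{b+1}$, $\tilde X=X_b+M_{b+1}$ and $F=J_b^*BJ_b$. The inequality $I-(I+A)^{-1}\preceq A$ for $A\succeq0$ gives $W_{b+1}\preceq\lambda^{-2}\tilde XB\tilde X$. By (6),
$$\lambda^{-2}\tilde X^2\preceq(1+C/\lambda)I-2J_b\Xi_bJ_b^*.$$
Hence
$$\operatorname{tr}W_{b+1}\le(1+C/\lambda)\operatorname{tr}B-2\langle F,\Xi_b\rangle. \tag{7}$$

The matrix $B$ is independent of $\Xi_b$. Given $B$, the variable $\lambda\langle F,\Xi_b\rangle$ is a centered Gaussian quadratic form. Its matrix has squared Frobenius norm
$$\frac1n\sum_s\|M_s^{1/2}J_sFJ_s^*M_s^{1/2}\|_F^2\le\frac{\lambda\|F\|\operatorname{tr}F}{n}\le\frac{\lambda(\operatorname{tr}B)^2}n .$$
Also, $\operatorname{tr}B$ is a Gaussian quadratic form whose matrix has Frobenius norm at most $1$. By (2) and $n\ge\lambda p^3$, except with probability $2e^{-p}$,
$$|\langle F,\Xi_b\rangle|\le\frac C\lambda\operatorname{tr}B,\qquad \operatorname{tr}B\le\Big(1-\varepsilon+\frac C\lambda\Big)n .$$
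For large $C_1$, (7) now gives $\operatorname{tr}W_{b+1}\le n$. Over all batches, the exceptional probabilities sum to at most $3(T+1)e^{-p}\le\delta$.

Finally, during epoch $b+1$,
$$D_t=R_t+(X_b-\lambda I)+(\text{the unsent part of }W_b),$$
with $W_0=0$. For $b\ge1$, the sum of the last two terms lies between $X_b-\lambda I$ and $X_{b-1}+M_b-\lambda I$. By (4) and (6), $\|D_t\|\le H_n+1+C\sqrt\lambda$. ∎

Using (3) when $m=\ln d$, and Theorem 2 otherwise, proves Theorem 1(a).

### D. Discussion on Mobile Chargers

Suppose the charger chooses one of $L$ stops in each slot, with negligible travel time as in [1]. A request is now a family $(\rho_{t,l})_{l\le L}$ of total trace at most $1-\varepsilon$, and sensor $i$ has a channel $h_{i,l}$ from each stop.

Keep a matrix queue of requests at each stop. Whenever the largest queued trace is at least $1-\varepsilon$, visit that stop. Remove a scalar multiple of its queue with trace $1-\varepsilon$, and pass it as a request to that stop's own copy of the policy.

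Lemma 3, applied to the diagonal matrix of queued traces divided by $1-\varepsilon$, bounds every queue by $H_L$. The routing is deterministic, so each copy faces a fixed request sequence. With probability at least $1-\delta$, sensor $i$ therefore needs capacity at most
$$C\big(m+\ln L+\ln\ln(dTL/\delta)\big)\sum_l\|h_{i,l}\|^2 ,$$
simultaneously for all $i$.

## V. Performance Limits

We now prove Theorem 1(b). Normalizing a beam can only reduce the deficit, so we assume $\|w_t\|=1$.

The requests will lie in nested random subspaces. If the policy keeps its beams inside them, rounding errors accumulate. If it cancels those errors, it leaks energy out of the subspaces, and the requests can then continue inside a depleted one.

### A. Hard Instances

Let $r$ be a sufficiently large integer, and put
$$a_h=\frac{16^h}2,\qquad \theta_h=r4^h,\qquad \zeta=\theta_r^{-3},\qquad k=\lceil C\theta_r^{10}\rceil,$$
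$$\gamma=\frac1{(200r)^2},\qquad K=\frac{4^r}{10r}.$$
We assume
$$\varepsilon\,16^r\le\gamma/8. \tag{8}$$

**Definition 2 [Episode].** An *episode of height $h$* on an $n$-dimensional space $V$ is defined recursively.

- For $h=0$, split $V$ into $n/2$ orthogonal planes. For each plane $E$ in turn, request $(1-\varepsilon)P_E/2$ for one slot.
- For $h\ge1$, play $16k$ episodes of height $h-1$, called its *children*. Each takes place on a fresh, uniformly random subspace of $V$ of dimension $n/k$.

An episode $e$ of height $h$ on $V_e$ lasts $T_e=a_h\dim V_e$ slots. Its *surplus* and its *leakage* are
$$S_e=\sum_{t\in e}(w_tw_t^*-\rho_t),\qquad L_e=\sum_{t\in e}\|(I-P_{V_e})w_t\|^2 .$$
They satisfy
$$\operatorname{tr}(P_{V_e}S_e)=\varepsilon T_e-L_e. \tag{9}$$

Consider one episode of height $r$ whose dimension is a multiple of $2k^{r+1}$. Let $\ell_h$ be the average of $\mathbb EL_e/\dim V_e$ over its sub-episodes of height $h$.

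### B. Rounding Error or Leakage

**Lemma 6.** *For every policy, this episode satisfies $\mathbb E\Lambda\ge2K$ or $\frac1r\sum_{h<r}\ell_h\ge\gamma$.*

*Proof.* For each sub-episode $e$ of height $h$, we construct a Hermitian matrix $Y_e$ supported on $V_e$ such that
$$\operatorname{tr}Y_e=0,\qquad \|Y_e\|\le\theta_h,\qquad \tau_{V_e}(Y_e^2)\le s_h^2:=16^h(1+2\zeta)^h. \tag{10}$$
Note that $s_h^2\le2\cdot16^h$. We will show that small leakage forces the shortfall
$$f_e=\max\{0,\ T_e-\langle Y_e,S_e\rangle\}$$
to be small.

**Height zero.** Let $P_0$ project onto a subspace of $V_e$ of half its dimension that is orthogonal to all $T_e$ beams. Put $Y_e=P_{V_e}-2P_0$. Then (10) holds and $f_e=L_e$.

**Construction at height $h\ge1$.** Write $P=P_{V_e}$ and $\tau=\tau_{V_e}$. We process the children in order. We maintain the total surplus $S$ of the previous children and a matrix $Y$ on $V_e$, initially zero, with
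$$\|Y\|\le3\theta_h/4,\qquad \tau(Y^2)\le s_h^2 .$$

Before a child $c$ is drawn, let $\Pi$ project onto the intersection of two subspaces of $V_e$. The first is the spectral subspace of $Y$ for $[-\theta_h/2,\theta_h/2]$. The second is the spectral subspace of $PSP$ for $[-\theta_h^2,\theta_h^2]$. Since $\|S\|_1\le16^h\dim V_e$, counting eigenvalues gives
$$q:=\tau(\Pi)\ge1-9/r^2 .$$

Let $P'=P_{V_c}$. Call $c$ *good* if
$$\|P'HP'-\tau(H)P'\|\le\zeta\quad\text{for all }H\in\{Y,\ Y^2,\ \Pi,\ \Pi Y\Pi,\ \Pi S\Pi\}. \tag{11}$$
These five matrices have norm at most $\theta_r^2$ and are determined before $V_c$ is drawn. By Lemma 1 and the choice of $k$, the child is bad with probability at most $10e^{-k}\le\zeta$.

After the child has been played, replace $Y$ by
$$Y^+=\begin{cases}Y+\Pi Y_c\Pi&\text{if $c$ is good},\\ Y&\text{otherwise.}\end{cases}$$
The added term has norm at most $\theta_h/4$ and is supported where $|Y|\le\theta_h/2$. Hence $\|Y^+\|\le3\theta_h/4$.

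For a good child, $\operatorname{tr}Y_c=0$ and (11) give
$$\|Y^+\|_F^2-\|Y\|_F^2\le2\zeta\|Y_c\|_1+\|Y_c\|_F^2\le(1+2\zeta)s_{h-1}^2\dim V_c .$$
Summing over at most $16k$ children preserves $\tau(Y^2)\le s_h^2$.

After the last child, put $Y_e=Y-\tau(Y)P$. Since $|\tau(Y)|\le s_h\le\theta_h/4$, this matrix satisfies (10).

**Contribution of one child.** For a good child, put $\hat S=P'S_cP'$, so that $\|\hat S\|_1\le2T_c$. The increase of $\langle Y,S\rangle$ is
$$\langle\Pi Y_c\Pi,S\rangle+\langle Y,\hat S\rangle+\langle\Pi Y_c\Pi,\hat S\rangle+\langle Y^+,S_c-\hat S\rangle .$$
By (9), (10), (11) and $\dim V_c\le2T_c$, the first three terms satisfy
$$\begin{aligned}
\langle\Pi Y_c\Pi,S\rangle&\ge-2\zeta\theta_{h-1}T_c,\\
\langle Y,\hat S\rangle&\ge-\theta_h(\varepsilon T_c+L_c)-2\zeta T_c,\\
\langle\Pi Y_c\Pi,\hat S\rangle&\ge q^2\langle Y_c,S_c\rangle-4\zeta\theta_{h-1}T_c .
\end{aligned}$$
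Moreover, $q^2\langle Y_c,S_c\rangle\ge(1-18/r^2)T_c-f_c$.

The last term measures the cancellation achieved by tilting. By (11),
$$\|YP'\|\le\sqrt{s_h^2+\zeta}\le2\cdot4^h$$
and
$$\|(I-P')\Pi P'\|\le\|(P-\Pi)P'\|\le\sqrt{1-q+\zeta}\le4/r .$$
Together with $\|Y_c\|\le r4^{h-1}$, these give $\|(I-P')Y^+P'\|\le3\cdot4^h$. The requests of $c$ are supported on $V_c$, so only its beams contribute to $S_c-\hat S$. Split each beam into $P'w_t$ and $(I-P')w_t$. Cauchy–Schwarz yields
$$|\langle Y^+,S_c-\hat S\rangle|\le6\cdot4^h\sqrt{T_cL_c}+\theta_hL_c .$$

A bad child changes $\langle Y,S\rangle$ by at least $-2\theta_hT_c$. By (9) and $L_e\le\sum_cL_c$, the final centering costs at most $\theta_h\sum_c(\varepsilon T_c+L_c)$. Altogether,
$$f_e\le\sum_c\Big[f_c+6\cdot4^h\sqrt{T_cL_c}+3\theta_hL_c+\eta_cT_c\Big], \tag{12}$$
where
$$\eta_c=18/r^2+\theta_h\big(2\varepsilon+2\zeta+3\cdot\mathbf 1_{c\text{ bad}}\big).$$

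**Summing over heights.** Let $o$ be the whole episode, and suppose $\ell:=\frac1r\sum_{h<r}\ell_h<\gamma$. The sub-episodes of height $h$ have total length $T_o$ and expected total leakage $\ell_hT_o/a_h$. Iterating (12) and applying Cauchy–Schwarz gives
$$\frac{\mathbb Ef_o}{T_o}\le34r\sqrt\ell+26r^2\ell+\frac{18}r+r\theta_r(2\varepsilon+5\zeta)\le\frac12 .$$
The last step uses (8) and that $r$ is large. Thus $\mathbb E\langle Y_o,S_o\rangle\ge T_o/2$.

Now let $P=P_{V_o}$. By the definition of the deficit, $PS_oP+\Lambda P\succeq0$. Since $Y_o$ is traceless, (9) gives
$$\langle Y_o,S_o\rangle=\langle Y_o,PS_oP+\Lambda P\rangle\le\theta_r(\varepsilon T_o+\Lambda\dim V_o).$$
Therefore
$$\mathbb E\Lambda\ge\frac{a_r}{2\theta_r}-\varepsilon a_r=\frac{4^r}{4r}-\varepsilon a_r\ge2K.\qquad∎$$

### C. Accumulating the Leakage

**Theorem 3.** *If $m$ exceeds a sufficiently large constant, there is a distribution on sequences of at most $d^3/2$ rank-two requests under which every policy has $\Lambda\ge cm/\ln^4m$ with probability at least $1-1/(2d)$.*

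*Proof.* Let $r$ be the largest integer with $C_2r^34^r\le m$, and put $J=\lceil16K/\gamma\rceil$. We have $J=O(r4^r)$ and $\ln k=O(r)$. So, for a large constant $C_2$, condition (8) holds and $2k^{rJ+1}\le d$. Also $K\ge\max\{1,cm/\ln^4m\}$.

A *trial* starts with a current space of dimension $2k^{rJ+1}$ and has $J$ stages. Each stage proceeds as follows.

1. Secretly choose $h$ uniformly from $\{0,\dots,r\}$, and choose a uniform position among the sub-episodes of height $h$.
2. Play an episode of height $r$ on the current space, stopping at the end of the chosen sub-episode $e$.
3. Make $V_e$ the current space.

A trial has at most $T_1=Ja_rd$ slots. Define its *level* as $\tau_V(D_t)$, where $V$ is the current space.

Within a stage, follow $\tau_{V'}(D_t)$ along the nested spaces $V'$ that lead to $V_e$. It changes in three ways.

- On entering a fresh random child, its conditional expectation is unchanged.
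- While waiting in an ancestor of height $j$, it falls by at most $\varepsilon a_j$.
- During $e$, it rises by $L_e/\dim V_e-\varepsilon a_h$, by (9).

The policy is online and the stopping position is secret. Hence $L_e$ has the same law as in an uninterrupted episode. Conditional on the history before the stage, the expected gain in level is at least
$$\frac1{r+1}\sum_{h<r}\ell_h-\varepsilon16^r, \tag{13}$$
where the $\ell_h$ refer to the policy conditioned on that history.

Let $\pi$ be the probability that the trial has deficit above $K$. We claim that
$$\pi\ge\frac1{2(r+1)T_1}. \tag{14}$$
Suppose otherwise. Consider a history for which the first alternative of Lemma 6 holds. The full episode then has deficit above $K$ with probability at least $K/T_1\ge1/T_1$, and it is played in full with probability at least $1/(r+1)$. So, at each stage, such histories have probability below $1/2$.

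For all other histories the second alternative holds. By (8) and (13), each stage raises the expected level by at least
$$\frac12\cdot\frac r{r+1}\,\gamma-\frac\gamma8\ge\frac\gamma8 .$$
The final expected level is thus at least $2K$. The level is at most $\Lambda\le T_1$, so $\pi\ge K/T_1$. This contradiction proves (14).

Repeat the trial independently $\lceil2(r+1)T_1\ln(2d)\rceil$ times. Bound (14) holds for each trial conditional on its past. Hence some trial has deficit above $K$ with probability at least $1-1/(2d)$. The total length is $d^2(\ln d)^{O(1)}\le d^3/2$. ∎

*Proof of Theorem 1(b).* It remains to obtain the term $\ln\ln d$. We adapt the usual cup-game argument, in which a random sequence guesses the moves of an adaptive opponent.

Let $n=\lfloor(\ln d)^{1/4}\rfloor$. Take a $1/n$-net $\mathcal N$, in operator norm, of the positive semidefinite $n\times n$ matrices of trace $1/2$. We may assume $|\mathcal N|\le(3n)^{n^2}$.

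An adaptive opponent maintains spaces $\mathbb C^n=V_1\supset\dots\supset V_n$, where $V_t$ has dimension $n-t+1$ and is orthogonal to $w_1,\dots,w_{t-1}$. In slot $t<n$ it requests the net point nearest to $P_{V_t}/(2\dim V_t)$. A unit vector in $V_n$ receives no energy, so $\Lambda\ge(H_n-1)/2-1$.

Independent uniform requests from $\mathcal N$ coincide with this opponent's choices with probability at least $(3n)^{-n^3}\ge1/d$. Repeating $\lceil d\ln(2d)\rceil$ times gives $\Lambda\ge c\ln\ln d$ with probability at least $1-1/(2d)$.

Concatenate this sequence with that of Theorem 3, and pad with zero requests. If $m$ is below the constant in Theorem 3, the $\ln\ln d$ bound alone suffices. ∎

## VI. Conclusion

With known channels, arbitrary beams and consumption fixed in advance, we determined the worst-case battery capacity for online charging over polynomial horizons of at least $d^3$ slots, up to a factor $O(\ln^4(2m))$. Apart from that factor and an additive $\Theta(\ln\ln d)$, the capacity grows like $\varepsilon^{-1/2}$ as the load approaches one, until it reaches the deterministic value $\ln d$.

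We have not removed the factor $\ln^4(2m)$, and the lower bound does not address systems with only polynomially many sensors. We also leave open whether constant storage suffices at full load when all requests are known in advance, as it does for orthogonal beams [3].
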